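# The Price of Fairness in Distributed Spectrum Access with Learned Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ secondary users who share $N\ge M$ channels under imperfect sensing and cannot communicate, even through collisions. Fairness is usually obtained by rotating every user through all of the $M$ best channels. We ask whether this is necessary, and what it costs.

We first show that, for smooth and strictly curved detector characteristics, equal throughput forces equal time shares. If a policy is fair and has regret exponent below $1/2$ for every traffic load, then on a dense open set of loads each user spends a fraction $1/M$ of its time on each best channel.

We then let the primary signal distributions be unknown, with the noise distribution known. Each user must learn its detection thresholds while respecting the cap on the primary collision probability in every slot. For $N=M$ we determine the optimal coefficient of $\log T$ in the regret. It is an explicit constant $C_0$ without fairness. Under the requirement above it is exactly $MC_0$ on a dense open set of loads. If a null set of loads may be given up, it is the value of a sparse time-sharing problem that uses at most $3M-2$ of the $M^2$ user–channel pairs. The three lower bounds also hold for $N>M$.

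## I. INTRODUCTION

Liu, Zhao and Krishnamachari [1] considered secondary users who search for idle channels with error-prone detectors and exchange no information. Their policy has logarithmic regret and is fair. It rests on two design choices. Each detector operates at the point of its receiver operating characteristic (ROC) where the miss probability equals the cap $\zeta$ set by the primary network. The users then take turns on the $M$ best channels, which is called time division fair sharing (TDFS).

A user who does not know the primary's traffic load is unlikely to know the strength of its signal. The operating point must then be learned, channel by channel, and the two design choices interact. A user who stays on one channel calibrates one detector, while a rotating user calibrates $M$. Equal throughput imposes only $M-1$ linear conditions on the time shares, so much sparser fair schedules exist. Can distributed users find them? If not, what does fairness cost?

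We answer these questions when collisions are undetectable and each ROC is concave with nonzero curvature at $\zeta$.

1. *Equal shares are necessary* (Theorem 1). A policy that is fair and has regret $O(T^a)$ with $a<1/2$, for every load, has the time shares of TDFS on a dense open set of loads. This holds even with a known ROC and shared randomness.
2. *They cost a factor of exactly $M$* (Theorems 2 and 3). Suppose only the noise distribution is known, and $N=M$. The optimal regret is $(C_0+o(1))\log T$. Under the requirement of item 1 it becomes $(MC_0+o(1))\log T$ on that dense open set.
3. *The factor is caused by a null set* (Theorems 2 and 4). For $N=M$, one policy attains the cost of the best sparse fair schedule at almost every load. No fair policy does better at any load.

With $N=M$ and a known ROC, rotation has zero regret, so this case isolates the effect. For $N>M$ we prove the lower bounds only.

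**Related Work.** TDFS was introduced in [2]. When collisions can carry messages, decentralized users match the centralized regret [3], [4]; see the survey [5]. Undetectable collisions are the standard way to exclude such messages [6], [7]. Liu and Sellke [7] found a topological obstruction near instances where the set of best arms changes. The obstruction in Theorem 1 comes from fairness, and it is present even when that set is known. These works have no detector to calibrate.

Unnikrishnan and Veeravalli [8] assume, as we do, a known noise law and an unknown primary signal. They use a finite parametric family with a prior and prove convergence. Our signal law is nonparametric. Methods that enforce an error constraint with high probability give square-root rates, both in Neyman–Pearson classification [9] and in online calibration with censored feedback [10]. Our constraint is a probability over the learning history as well, as in conformal prediction [11]. Under this constraint we obtain logarithmic regret with the exact constant. For recent work on the cost of coverage constraints, see [12], [13].

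Our calibrator borrows the optional stopping argument of [14] and the idea of decoys [15]. The variance bound is of Chapman–Robbins type [16]. The contrast between "every" and "almost every" parameter recalls Cover's test for the irrationality of a mean [17].

**Notation.** We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, and $\|\cdot\|_q$ for the $L^q$ norm. The constant $C$ may change from line to line and never depends on time.

## II. NETWORK MODEL

There are $N$ channels and $M$ users, with $2\le M\le N$. Channel $n$ is idle ($S=1$) with probability $\theta_n\in(0,1)$ and busy ($S=0$) otherwise, independently across slots and channels. We call $\theta=(\theta_n)$ the load.

Sensing produces a reading $U\in[0,1]$. The noise law is known, so we normalize $U$ to be uniform on an idle channel. When channel $n$ is busy, $U$ has an unknown distribution function $G_n$ with density $g_n$. An instance $(\theta,G)$ is *admissible* if $G_n(u)\le u$ for all $n$ and $u$, that is, if the primary signal tends to raise the reading.

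In slot $t$, user $i$ chooses a channel $a_i(t)$ and a test $\varphi:[0,1]\to[0,1]$. These may depend on its own history, on private randomness, and on a public random seed $\omega$. The user observes $U$ and transmits with probability $\varphi(U)$. It receives an acknowledgement (ACK) if it transmits and the channel is idle. Its reward $Y_i(t)$ is $1$ if it receives an ACK and no other user chose that channel, and $0$ otherwise.

Users who choose the same channel receive readings and ACKs from independent copies of it. This is the undetectable collision model of [7], and an instance of the arbitrary distortion allowed in [1, Sec. VI]. Equivalently, each user observes its own copy of every channel. Given $\omega$, the users' histories are therefore independent.

A policy is *safe* if
$$
\mathbb E\Big[\mathbf 1\{a_i(t)=n\}\Big(\int\varphi g_n-\zeta\Big)\,\Big|\,\omega\Big]\le0 \tag{1}
$$
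for all $i,n,t,\omega$ and every admissible instance, where $\zeta\in(0,1)$ is given. Thus a user who senses a busy channel transmits with probability at most $\zeta$, in every slot.

Our lower bounds let each receiver follow its transmitter for free. Our policies keep the two synchronized without a control channel.

## III. PROBLEM FORMULATION

The ROC of channel $n$ is $\rho_n(x)=\max\{u:G_n(u)\le x\}$. We call $G$ *regular* if each $G_n$ is convex and each $\rho_n$ is twice differentiable at $\zeta$, with $\kappa_n=-\rho_n''(\zeta)>0$. Regret is always evaluated at regular instances.

The best test that obeys the cap is $\varphi_n^*=\mathbf 1_{[0,\tau_n]}$, where $\tau_n=\rho_n(\zeta)\in(\zeta,1)$. It earns $\mu_n=\theta_n\tau_n$ per slot. Let $\mathcal T$ be the set of the $M$ channels with the largest $\mu_n$, and put $\mu^*=\sum_{n\in\mathcal T}\mu_n$. We assume that the gap $\Delta$ between the $M$th and $(M+1)$th largest values is positive, taking the latter to be $0$ if $N=M$. The regret is
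$$
R_T=\mathbb E\sum_{t\le T}r_t,\qquad r_t=\mu^*-\sum_i\mathbb E[Y_i(t)\mid\omega].
$$
Define the following functions of $\omega$:
$$
p_{in}(t)=\Pr(a_i(t)=n\mid\omega),\qquad x_{in}(T)=\frac1T\sum_{t\le T}p_{in}(t),\qquad y_i(T)=\frac1T\sum_{t\le T}\mathbb E[Y_i(t)\mid\omega].
$$
A policy is *fair* at an instance if $\mathbb E|y_i(T)-y_j(T)|\to0$ for all $i,j$. This holds whenever the realized throughputs equalize. For policies without a seed, it is weaker than the fairness proved in [1].

The constants in our results are built from
$$
W_n=(1-\theta_n)\zeta(1-\zeta)+\theta_n\zeta^2\,\frac{1-\tau_n}{\tau_n},\qquad c_n=\frac{\theta_n\kappa_nW_n}{2(1-\theta_n)^2}.
$$
Let $\mathcal X(\mu)$ be the set of doubly stochastic matrices $X=(x_{in})_{i\le M,\,n\in\mathcal T}$ with $\sum_nx_{in}\mu_n=\mu^*/M$ for every $i$. These are the fair time-sharing schedules. Put
$$
C_0=\sum_{n\in\mathcal T}c_n,\qquad C_1=\min_{X\in\mathcal X(\mu)}\sum_{i,n}c_n\mathbf 1\{x_{in}>0\}.
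$$
The polytope $\mathcal X(\mu)$ contains the uniform matrix and is defined by at most $(2M-1)+(M-1)$ independent equalities. Its vertices therefore have at most $3M-2$ nonzero entries. Hence $C_1\le(3M-2)\max_nc_n$, and $C_1<MC_0$ when $M\ge3$.

## IV. LOWER BOUNDS ON THE SYSTEM REGRET

We first decompose the regret. Let $\lambda_n=\rho_n'(\zeta)>0$. We may take $g_n$ nondecreasing. It is then below $1/\lambda_n$ to the left of $\tau_n$ and above $1/\lambda_n$ to the right. Every test therefore satisfies
$$
\tau_n-\int\varphi=D-\lambda_nZ,\qquad D=\int|\varphi-\varphi_n^*|\,|1-\lambda_ng_n|,\qquad Z=\int\varphi g_n-\zeta. \tag{2}
$$
By (1) and (2), the *calibration loss*
$$
d_{in}(t)=\theta_n\,\mathbb E\Big[\mathbf 1\{a_i(t)=n\}\Big(\tau_n-\int\varphi\Big)\,\Big|\,\omega\Big]
$$
is nonnegative.

**Lemma 1.** *Suppose (1) holds at a regular instance. For each $t$ and $\omega$ we have $r_t\ge0$, and there is a bijection $\sigma_t$ from the users to $\mathcal T$ such that*

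1. *$1-p_{i\sigma_t(i)}(t)\le4r_t/\Delta$ for all $i$;*
2. *$r_t\ge(1-4Mr_t/\Delta)\sum_id_{i\sigma_t(i)}(t)$, and $d_{in}(t)\le5Mr_t/\Delta$ for all $i,n$;*
3. *$\big|\mathbb E[Y_i(t)\mid\omega]-\sum_n\mu_np_{in}(t)\big|\le2r_t/\Delta$ for all $i$.*

*Proof.* By independence, user $i$ earns $(\mu_np_{in}-d_{in})\prod_{j\ne i}(1-p_{jn})$ on channel $n$. If the set of singly occupied channels differs from $\mathcal T$, their values sum to at most $\mu^*-\Delta$. Hence
$$
r_t\ge\Delta\Pr(\text{the actions are not a bijection onto }\mathcal T\mid\omega)+\sum_{i,n}d_{in}\prod_{j\ne i}(1-p_{jn}). \tag{3}
$$
This gives $r_t\ge0$ and claim 3.

Claim 1 is trivial if $r_t\ge\Delta/4$. Otherwise, fix $n\in\mathcal T$ and let $P=\sum_ip_{in}$ and $p=\max_ip_{in}$. The probability that exactly one user chooses $n$ is at least $1-r_t/\Delta$ and at most $Pe^{-P+p}\le e^{p-1}$. Thus $1-p\le2r_t/\Delta<1/2$. The maximizing users are therefore distinct for distinct $n$, and they define $\sigma_t$.

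For $n=\sigma_t(i)$, the product in (3) is at least $1-4Mr_t/\Delta$. Claim 2 follows from this, claim 1, and $d_{in}\le p_{in}$. ∎

By claim 3, a fair policy satisfies
$$
\mathbb E\Big|\sum_nx_{in}(T)\mu_n-\frac{\mu^*}M\Big|\le o(1)+\frac{CR_T}T. \tag{4}
$$
At a single load, (4) leaves much freedom in the time shares. That freedom disappears when the policy must work on an open set of loads.

**Theorem 1.** *Fix a regular $G$, which may be known to the users, and an open set $\Theta$ of loads with $\Delta>0$. Suppose that at every $\theta\in\Theta$ the policy satisfies (1), is fair, and has $R_T=O(T^a)$ for some $a=a(\theta)<1/2$. Then there is a dense open subset $\Theta'\subseteq\Theta$ on which*
$$
\mathbb E\,|x_{in}(T)-1/M|\to0\qquad\text{for all }i\text{ and all }n\in\mathcal T.
$$

*Proof.* For integers $K\ge3$, let
$$
F_K=\{\theta\in\Theta:\ R_T\le KT^{1/2-1/K}\text{ for all }T\}.
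$$
Each $R_T$ is continuous in $\theta$, so these sets are closed in $\Theta$. They cover $\Theta$. By Baire's theorem, $\Theta'=\bigcup_K\operatorname{int}F_K$ is dense and open.

Fix $\theta\in\operatorname{int}F_K$ and $n\in\mathcal T$. Obtain $\theta'$ by increasing $\theta_n$ so slightly that the segment from $\theta$ to $\theta'$ lies in $F_K$. Along this segment, $\mathcal T$ is constant and $\Delta$ does not decrease.

Let $S(s)$ be the state of user $i$'s copy of channel $n$ in slot $s$, and put
$$
\Lambda_t=\sum_{s<t}\frac{S(s)-\theta_n}{\theta_n(1-\theta_n)}.
$$
Hoeffding's inequality gives $\|\Lambda_t\|_K\le C\sqrt t$, uniformly on the segment. For any channel $l$, the probability $p=p_{il}(t)$ satisfies
$$
\frac{\partial p}{\partial\theta_n}=\mathbb E\big[(\mathbf 1\{a_i(t)=l\}-p)\,\Lambda_t\mid\omega\big].
$$
By Lemma 1, $p(1-p)\le4r_t/\Delta$. Hölder's inequality then gives
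$$
\Big|\frac{\partial p}{\partial\theta_n}\Big|\le C\sqrt t\,\big(2p(1-p)\big)^{1-1/K}\le C\sqrt t\;r_t^{\,1-1/K}.
$$
Average over $t\le T$ and over $\omega$, apply Jensen's inequality, and integrate along the segment. This yields
$$
\mathbb E\,|x_{il}(T;\theta')-x_{il}(T;\theta)|\le C\sqrt T\,\big(T^{-1/2-1/K}\big)^{1-1/K}=C\,T^{-(K-2)/(2K^2)}\to0 .
$$
So the time shares are asymptotically the same at $\theta$ and $\theta'$.

Now subtract (4) at $\theta$ from (4) at $\theta'$. Only $\mu_n$ has changed, so
$$
\tau_n(\theta_n'-\theta_n)\,\mathbb E|x_{in}(T;\theta)-1/M|\to0.\qquad∎
$$

We next convert time shares into regret.

**Theorem 2.** *Let a policy be safe, and let $(\theta,G)$ be regular with $\Delta>0$. Then $\liminf_T R_T/\log T$ is at least*

- *(a) $C_0$;*
- *(b) $C_1$, if the policy is fair at this instance;*
- *(c) $MC_0$, if the policy satisfies the hypotheses of Theorem 1 and $\theta\in\Theta'$.*

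*Proof.* The following lemma says that a user who has made $k$ visits to channel $n$ loses about $c_n/k$ on the next visit.

**Lemma 2.** *Fix the instance and $\eta>0$. There are $\gamma>0$ and $t_1$ such that every safe policy without a seed satisfies*
$$
r_t\ge\sum_i\sum_{n\in\mathcal T}\frac{c_n\,p_{in}(t)}{t\,(x_{in}(t)+\eta)}-\frac\eta t \tag{5}
$$
*whenever $t\ge t_1$ and $\sum_{s\le t}r_s\le\gamma t$.*

*Proof.* See Appendix A. ∎

We may assume that $T\to\infty$ along a sequence that attains the lower limit and has $R_T=O(\log T)$. Let $J$ be the set of integers in $[\log^2T,T]$. Then $R_t/t\to0$ uniformly on $J$.

Apply Lemma 2 to each value of the seed. By Markov's inequality, (5) holds with probability $1-o(1)$, uniformly on $J$. Its right side is always $O(1/t)$, so it holds in expectation up to $o(1/t)$.

For a fixed pair $(i,n)$, put $A_t=t(x_{in}(t)+\eta)$. Then $A_t-A_{t-1}=p_{in}(t)+\eta$ and $\eta t\le A_t\le(1+\eta)t$. Comparison with the telescoping sum of $\log(A_t/A_{t-1})$ gives
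$$
\sum_{t\in J}\frac{p_{in}(t)}{A_t}=\sum_{t\in J}\Big(\frac1t-\frac\eta{A_t}\Big)+O(1)=\sum_{t\in J}\frac1t\cdot\frac{x_{in}(t)}{x_{in}(t)+\eta}+O(1).
$$
Let $X(t)=(x_{in}(t))_{i,\,n\in\mathcal T}$ and $\Phi_\eta(X)=\sum_{i,n}c_nx_{in}/(x_{in}+\eta)$. We have shown that
$$
\frac{R_T}{\log T}\ge\min_{t\in J}\mathbb E\,\Phi_\eta(X(t))-\eta-o(1).
$$

Uniformly on $J$, the matrix $X(t)$ approaches a compact set $\mathcal K$ in probability:

- In case (a), $\mathcal K$ is the set of doubly stochastic matrices, by Lemma 1.
- In case (b), $\mathcal K=\mathcal X(\mu)$, by Lemma 1 and (4).
- In case (c), $\mathcal K$ contains only the uniform matrix, by Theorem 1.

The lower limit is thus at least $\min_{\mathcal K}\Phi_\eta-\eta$. As $\eta\downarrow0$, the continuous functions $\Phi_\eta$ increase to $\sum c_n\mathbf 1\{x_{in}>0\}$. By compactness, their minima converge to its minimum on $\mathcal K$. That minimum is $C_0$, $C_1$ and $MC_0$ in the three cases. ∎

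## V. THE OPTIMAL DECENTRALIZED POLICIES

The main component is a *calibrator*, which runs one detector on one channel. We drop the channel index, and $t$ now counts the calibrator's own steps. Let $U_s$ be the reading and $A_s\in\{0,1\}$ the ACK at step $s$.

The difficulty is that the state is revealed only for readings below the threshold in use, while (1) must hold exactly. Let $H(u)=\theta u+(1-\theta)G(u)$ be the law of a reading, and put
$$
f(u)=(1-\theta)(G(u)-\zeta)=H(u)-\zeta-\theta(u-\zeta).
$$
The ideal threshold is the root of $f$. The last expression is linear in $H$ and $\theta$, and both can be estimated without transmitting above the threshold. We locate the root by a stopped random walk, so that optional stopping controls the bias.

**The calibrator.** For $t<t_0$, where $t_0$ is a large constant depending only on $\zeta$, transmit if $U_t\le\zeta$. For $t\ge t_0$, stay silent with probability $t^{-5}$, and otherwise transmit if $U_t\le\hat\tau_t$.

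To compute $\hat\tau_t$, let $w_t=t^{-1/3}$, $t'=\lceil\sqrt t\,\rceil$ and $m=\lceil t^{9/10}\rceil$. All random draws below are fresh.

1. *Floor.* Let $\hat f_t(u)$ be the average over $s\in[t/2,t)$ of
$$
\mathbf 1\{U_s\le u\}-\zeta-(u/\zeta-1)A_s\mathbf 1\{U_s\le\zeta\}.
$$
For every $t\ge2$, define $v_t=\sup\big(\{\zeta\}\cup\{u\in(\zeta,1]:\hat f_t(u)\le-2w_t\}\big)$. Put $v=v_{t'}$. If $v=\zeta$, return $\hat\tau_t=v_t$.

2. *Budget.* Split the steps in $[28t',t)$ into a block $B_1$ of size $2m$, a block $B_2$ of size $\lceil2m/\zeta\rceil$, and the remainder $B_3$. Let $\beta$ be the average over $B_3$ of
$$
\zeta-\mathbf 1\{U_s\le v\}+(1-\zeta/v)A_s\mathbf 1\{U_s\le v\}.
$$
Set $k=\lfloor m\beta^++V\rfloor$, with $V$ uniform on $[0,1)$.

3. *Marks.* Draw independent Poisson variables $J_1$ and $J_2$ with means $m$ and $m/\zeta$. If $J_1>|B_1|$ or $J_2>|B_2|$, return $\hat\tau_t=v_t$. Place a mark $+1$ at each of the first $J_1$ readings of $B_1$. For each of the first $J_2$ steps of $B_2$ that has $A_s=1$ and $U_s\le\zeta$, place a mark $-1$ at $U_s/\zeta$.

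4. *Scan.* Let $Q(u)$ be the sum of the marks in $(v,u]$. Let $\hat u$ be the first $u\in[v,1]$ with $Q(u)\ge k$, or $1$ if there is none. Return $\hat\tau_t=\max(v_t,\hat u)$.

The negative marks cancel, on average, the positive marks that come from idle slots. The scan thus counts busy readings without knowing which readings they are.

**Lemma 3.** *On every admissible channel and at every step, the calibrator transmits in a busy slot with probability at most $\zeta$. On a regular channel, its expected loss at step $t$, relative to $\theta\tau$, lies between $0$ and $(c+o(1))/t$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $N=M$. The following policies are safe, and the stated properties hold at every regular instance.*

- *(a) User $i$ stays on channel $i$ and runs a calibrator. Then $R_T/\log T\to C_0$.*
- *(b) User $i$ senses channel $1+((i+t)\bmod M)$ and runs one calibrator per channel. This policy is fair, and $R_T/\log T\to MC_0$.*

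*Proof.* Both schedules are deterministic, so each calibrator sees i.i.d. states and readings. Lemma 3 gives safety.

In (a), $M$ calibrators run for $T$ steps each. In (b), $M^2$ calibrators run for $T/M+O(1)$ steps each, and the users' expected total rewards differ by $O(1)$. Summing the losses in Lemma 3 gives the upper bounds.

The matching lower bounds follow from the proof of Theorem 2, since in (b) we have $x_{in}(T)\to1/M$ at every instance. ∎

These policies never cause a secondary collision and send no control packets. Theorem 3 therefore also holds under the collision rule of [1, Sec. II], and under any other.

## VI. EXTENSION TO ALMOST EVERY LOAD

Theorem 1 uses good behavior at every load. We now show that giving up a null set changes the answer.

**Theorem 4.** *Let $N=M$. There is a safe policy, using no seed and no knowledge of the instance, with the following property. For every regular $G$ and Lebesgue-almost every $\theta$, the policy is fair and $R_T/\log T\to C_1$.*

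*Proof.* **The policy.** Stage $j$ lasts $2^\ell$ slots, where $\ell=2^j$. Its first $2M\ell^2$ slots, or the whole stage if it is shorter, form a *window*. In each window the users rotate as in Theorem 3(b), with fresh calibrators.

In the first half of the window, each transmitter uses the steps at which its calibrators are not silenced to form estimates. It estimates $H_n$ by the empirical distribution of the readings, and $\theta_n$ by the average of $A\mathbf 1\{U\le\zeta\}/\zeta$. It then computes
$$
\hat G_n(u)=\frac{\hat H_n(u)-\hat\theta_nu}{1-\hat\theta_n},\qquad \hat\rho_n(x)=\sup\{u:\hat G_n(u)\le x\}.
$$
It estimates $\kappa_n$ from the second difference of $\hat\rho_n$ at $\zeta$ with step $\ell^{-1/9}$, and obtains $\hat\mu_n$ and $\hat c_n$ by substitution. Undefined or out-of-range estimates are replaced by fixed defaults.

Put $\tilde\mu_n=\lfloor j\hat\mu_n\rfloor/j$. Let $\mathcal E(\mu)$ be the family of sets of user–channel pairs that contain the support of some matrix in $\mathcal X(\mu)$. The transmitter selects the set $\hat E\in\mathcal E(\tilde\mu)$ that minimizes $\sum_{(i,n)\in\hat E}\hat c_n$, breaking ties in a fixed order.

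In the second half of the window, it sends $(\hat E,\tilde\mu)$ to its own receiver in place of data. It uses a predetermined number $O(j)$ of one-bit packets, each repeated until acknowledged. Windows are free of collisions, so both ends know whether the message arrived. If it did not, they keep rotating for the rest of the stage.

Otherwise they look up, in a fixed table, a matrix in $\mathcal X(\tilde\mu)$ supported in $\hat E$. By Birkhoff's theorem this matrix is a mixture of permutations. The table also lists a sequence of permutations whose counts track the mixture within $O(1)$, and the pair follows its part of that sequence. Outside windows, each user runs one calibrator per channel, which is never restarted and never sees window data.

**Safety.** The schedule inside windows is deterministic. The schedule outside windows depends only on window data. Given those data, each remaining calibrator sees i.i.d. states and readings. Lemma 3 therefore gives (1).

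**The null set.** We discard three null sets of loads.

- For each $E$, the set $\{\mu:E\in\mathcal E(\mu)\}$ is semialgebraic, so its boundary is null. Off these boundaries, $\mathcal E$ is locally constant.
- Each $c_n$ is strictly increasing in $\theta_n$. So for almost every $\theta$, two sets of pairs have equal cost only if they have the same number of pairs on each channel. Such sets also tie under every $\hat c$.
- By the Borel–Cantelli lemma, for almost every $\theta$ and all large $j$, each $\mu_n$ is at distance at least $j^{-3}$ from the multiples of $1/j$.

**Regret.** Fix a remaining load. The number of silenced steps of a calibrator has a bounded exponential moment, and all other steps use thresholds of at least $\zeta$. Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) and Hoeffding inequalities. Except with probability $\exp(-\Omega(\ell^{4/3}))$, all estimates of $H_n$ and $\theta_n$ in stage $j$ are accurate to $\ell^{-1/3}$, and all messages arrive. Call such a stage *good*.

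Since $\rho_n$ is Lipschitz near $\zeta$, a good stage has $\hat\rho_n-\rho_n=O(\ell^{-1/3})$ there. Hence $\hat\mu-\mu=O(\ell^{-1/3})=o(j^{-3})$ and $\hat c-c=o(1)$. In every sufficiently late good stage, all users therefore obtain the same $\tilde\mu$ and the same set $E$. This set does not depend on $j$, and its cost is $C_1$.

The other stages have finite expected total length. Window $j$ costs $O(j)$, so all windows up to time $T$ cost $O((\log\log T)^2)$. In the remaining slots there are no collisions, and only pairs in $E$ are used. By Lemma 3, these slots cost at most $(C_1+o(1))\log T$.

In a late good stage, each user's scheduled average value is $\mu^*/M+O(1/j)$, so the policy is fair. Theorem 2(b) gives the matching lower bound. ∎

For $M\ge3$, the exceptional set cannot be removed, and it must be dense. Suppose a safe policy attaining $C_1$ almost everywhere were fair, with regret exponent below $1/2$, throughout some nonempty open set. Theorem 2(c) would force a coefficient of at least $MC_0>C_1$ on a set of positive measure, a contradiction.

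## VII. A NUMERICAL EXAMPLE

Consider an energy detector that takes one complex sample, with Gaussian noise and a Gaussian primary signal of signal-to-noise ratio $q$. Its ROC is $\rho(x)=1-(1-x)^{1+q}$, so $\kappa=q(1+q)(1-\zeta)^{q-1}$. For $q=10$, $\zeta=0.1$ and $\theta=0.5$, the formula of Section III gives $c\approx2.0$.

Take ten users and ten channels with parameters close to these. The coefficient of $\log T$ is about $20$ without fairness. It is at most $57$ under the policy of Theorem 4, and about $200$ under rotation. These are asymptotic values, and the calibrator has not been tuned for short horizons.

## VIII. CONCLUSION

Users who cannot communicate, and who must be fair and efficient at every load, are forced to adopt the equal time shares of TDFS on a dense open set of loads. When they also learn their detectors and $N=M$, this multiplies the optimal logarithmic regret by exactly $M$. Sparse fair schedules recover the smaller constant $C_1$ at almost every load.

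Two questions remain open. One is the exact constant for $N>M$, where exploration adds a further cost. The other is the optimal fair regret when users may signal through detectable collisions, which our lower bounds do not cover.

## APPENDIX A. PROOF OF LEMMA 2

Suppose the lemma fails. Then (5) is violated along a sequence of safe policies and slots $t\to\infty$ with $\sum_{s\le t}r_s=o(t)$. The violation implies $r_t=O(1/t)$. Pass to a subsequence on which $\sigma_t$ is constant. By claims 1 and 2 of Lemma 1, we reach a contradiction if we show
$$
\liminf\ t\,x_{in}(t)\,d_{in}(t)\ge c_n\qquad\text{for }n=\sigma_t(i). \tag{6}
$$
Fix such a pair and drop its indices.

**Consequences of small regret.** Let $D_s$ and $Z_s$ be the quantities in (2) for the user's test in slot $s$, and let $e_s=\int|\varphi-\varphi^*|(1+g)\le2$. Set all three to zero when the user is on another channel. Write $Z=Z_t$.

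Outside any neighborhood of $\tau$, the ratio $(1+g)/|1-\lambda g|$ is bounded. So for every $\alpha>0$ we have $e_s\le\alpha+C_\alpha D_s$. Together with (1), (2) and Lemma 1, this gives
$$
\mathbb ED_t=O(1/t),\qquad \mathbb EZ=O(1/t),\qquad \mathbb Ee_t=o(1),\qquad \sum_{s<t}\mathbb Ee_s=o(t). \tag{7}
$$
The Neyman–Pearson lemma gives $D_t\ge\psi(Z)$, where $\psi(z)=\tau+\lambda z-\rho(\zeta+z)$ is convex and $\psi(0)=0$.

Fix $\alpha\in(0,\kappa/2)$, and choose $b>0$ such that $\psi(z)\ge(\kappa/2-\alpha)z^2$ for $|z|\le b$. With $Z'=Z\mathbf 1\{|Z|\le b\}$, we obtain
$$
d(t)\ge\theta(\kappa/2-\alpha)\,\mathbb EZ'^2,\qquad \Pr(|Z|>b)=O(1/t). \tag{8}
$$

**A nearby instance.** Let $h=t^{-3/4}$. Change only this channel, by setting $\theta_h=\theta\,(1+h(\zeta/\tau-\zeta))$ and
$$
(1-\theta_h)g_h=\begin{cases}(1+h(1-\zeta))(1-\theta)g&\text{on }[0,\tau],\\[2pt](1-h\zeta)\big(\theta+(1-\theta)g\big)-\theta_h&\text{on }(\tau,1].\end{cases}
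$$
Direct integration shows that $\int g_h=1$ and
$$
G_h(\tau)=\zeta+\frac{hW}{1-\theta}+O(h^2). \tag{9}
$$
Since $g\ge1/\lambda$ on $(\tau,1]$, we have $|g_h-g|\le Chg$ everywhere.

Convexity gives $G(u)\le u\zeta/\tau$ on $[0,\tau]$, and $1-G(u)\ge(1-u)(1-\zeta)/(1-\tau)$ on $[\tau,1]$. Since $\zeta<\tau$, the new instance is admissible for large $t$.

**The likelihood ratio.** Enlarge the user's history by revealing the state whenever it senses this channel and $U\le\tau$. Let $L_s$ be the likelihood ratio of the first $s$ slots of this history, new instance to old, and put $L=L_{t-1}$. Define
$$
\xi=\mathbf 1\{U\le\tau,S=0\}+(\zeta/\tau)\mathbf 1\{U\le\tau,S=1\}-\zeta,
$$
which has mean $0$ and variance $W$.

The factor $L_s/L_{s-1}$ is $1$ when the user is on another channel. On this channel it is $1+h\xi$, unless the user transmits with $U>\tau$, in which case it is $1+O(h)$. Given the past and the chosen channel and test, it therefore has mean $1$ and variance at most $h^2(W\mathbf 1\{a_i(s)=n\}+Ce_s)$.

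For $s<t$ we have $\mathbb EL_s^4\le(1+Ch^2)^t=O(1)$. Burkholder's inequality then gives $\|L_s-1\|_4\le Ch\sqrt t=o(1)$. By the orthogonality of martingale increments and (7),
$$
\mathbb E(L-1)^2\le h^2t\,\big(Wx(t)+o(1)\big). \tag{10}
$$

**Safety at the nearby instance.** When the user is on this channel,
$$
\int\varphi g_h-\zeta\ge Z+(G_h(\tau)-\zeta)-Che_t .
$$
We have $\Pr(a_i(t)=n)\to1$ and $\mathbb Ee_t\to0$. Both limits persist under the new instance, because $\|L-1\|_2\to0$. Applying (1) there and using (9) gives
$$
\mathbb E[LZ]\le-h\Big(\frac W{1-\theta}-o(1)\Big).
$$
On the other hand, Hölder's inequality gives
$$
\mathbb E[LZ]\ge\mathbb EZ-\|L-1\|_2\|Z'\|_2-\|L-1\|_4\Pr(|Z|>b)^{3/4}.
$$
By (7) and (8), the first and last terms are $o(h)$, and $t\,\mathbb EZ'^2=O(1)$. Comparing the two bounds and using (10), we get
$$
\liminf\ t\,x(t)\,\mathbb EZ'^2\ge\frac W{(1-\theta)^2}.
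$$
Insert this in (8) and let $\alpha\downarrow0$ to obtain (6). ∎

## APPENDIX B. PROOF OF LEMMA 3

Call a quantity *negligible* if it is at most $C\exp(-t^{\nu})$, with $C,\nu>0$ depending only on $\zeta$.

A superscript $\circ$ denotes an ideal version of the computation at step $t$. It keeps the same $v$ and the same random draws, replaces each $A_s$ by the true state $S_s$, and extends $B_1$ and $B_2$ by fictitious samples if needed. Write $u^\circ$ for the result of its scan.

Since $A_s\le S_s$, we have $\hat f_s\ge\hat f_s^\circ$ on $[\zeta,1]$. Whenever the actual scan is performed, we also have $k\le k^\circ$ and $Q\ge Q^\circ$, and hence $\hat u\le u^\circ$.

**The floors.** Let $\mathcal A$ be the event that $\sup_u|\hat f_s^\circ(u)-f(u)|\le w_s$ for all $s\in[t',t]$. By the DKW and Hoeffding inequalities, its complement has negligible probability. On $\mathcal A$, continuity of $f$ gives
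$$
v_s>\zeta\ \Longrightarrow\ f(v_s)\le-w_s. \tag{11}
$$
Since $G(\zeta)\le\zeta$, it follows that $G(v_t)\le\zeta$ on $\mathcal A$.

**The scan.** Condition on the first $t'-1$ steps, which determine $v$. Suppose that $v>\zeta$ and $f(v)\le-w_{t'}$. In particular, $1-\theta\ge w_{t'}$.

The variable $\beta^\circ$ is an average of $(1-o(1))t$ i.i.d. terms with mean $-f(v)$ and range at most $1$. The process $Q^\circ$ is independent of $k^\circ$. It is the difference of independent Poisson processes with intensities $m\,dH$ and $m\theta\,du$. Therefore
$$
X(u)=Q^\circ(u)/m-f(u)+f(v),\qquad u\in[v,1],
$$
is a martingale with predictable quadratic variation $[H(u)-H(v)+\theta(u-v)]/m$. Put
$$
\Xi=f(v)+k^\circ/m-X(u^\circ).
$$
The jumps of $Q^\circ$ are $\pm1$, so $Q^\circ(u^\circ)\le k^\circ$. Thus $f(u^\circ)\le\Xi$, with equality if the level $k^\circ$ is reached. Optional stopping, conditionally on $k^\circ$, gives
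$$
\mathbb E\,\Xi=f(v)+\mathbb E(\beta^\circ)^+=\mathbb E(\beta^\circ)^-. \tag{12}
$$
This is negligible by Hoeffding's inequality. Dividing by $1-\theta\ge w_{t'}$ shows that $\mathbb EG(u^\circ)$ exceeds $\zeta$ by at most a negligible amount.

Let $\mathcal B$ be the event that neither Poisson variable exceeds its block size, $|\beta^\circ+f(v)|\le w_t/4$, and $\sup|X|\le w_t/4$. Since $mw_t^2\ge t^{7/30}$, Hoeffding's inequality and the exponential maximal inequality for Poisson processes show that $\Pr(\mathcal B^c)$ is negligible.

For $t\ge t_0$, on $\mathcal B$ we have $|k^\circ/m+f(v)|\le w_t/2$. Also $f(1)\ge(1-\zeta)w_{t'}\ge w_t$. Hence $Q^\circ(1)>k^\circ$, the level is reached, and
$$
f(u^\circ)=\Xi,\qquad|\Xi|\le3w_t/4\qquad\text{on }\mathcal B. \tag{13}
$$
By (11) and (13), $v_t\le u^\circ$ on $\mathcal A\cap\mathcal B$. So $\hat\tau_t\le u^\circ$ on that event.

**Safety.** The first $t'-1$ steps determine which of three cases occurs.

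- If $v=\zeta$, then $G(\hat\tau_t)=G(v_t)\le\zeta$ on $\mathcal A$.
- If $v>\zeta$ and $f(v)\le-w_{t'}$, the analysis of the scan applies.
- The remaining case lies outside $\mathcal A$, by (11).

Thus $\mathbb EG(\hat\tau_t)$ is at most $\zeta$ plus a negligible quantity. For $t\ge t_0$ this is at most $\zeta(1+t^{-5})$. The probability of transmitting in a busy slot is then at most $(1-t^{-5})\,\zeta\,(1+t^{-5})\le\zeta$. For $t<t_0$ it is $G(\zeta)\le\zeta$.

**Loss.** Now fix a regular channel, so that $f(\zeta)<0<f(1)$. The expected loss is nonnegative by (2) and safety.

Let $\mathcal C$ be the event that no step in $[t'/2,t)$ is silenced. Then $\Pr(\mathcal C^c)=O(t^{-2})$. All thresholds are at least $\zeta$, so on $\mathcal C$ we have $\hat f_s=\hat f_s^\circ$ for $s\in[t',t]$. For large $t$, on $\mathcal A\cap\mathcal C$, it follows that
$$
-3w_s\le f(v_s)\le-w_s\qquad(t'\le s\le t). \tag{14}
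$$
For $s\ge28t'$ we have $3w_s<w_{t'}$, so $\hat\tau_s\ge v_s>v$. In the three blocks, $A_s=S_s$ therefore holds whenever $U_s\le v$. Consequently $\hat\tau_t=u^\circ$ on $\mathcal A\cap\mathcal B\cap\mathcal C$.

It remains to estimate $\mathbb Eu^\circ$. Condition only on the first $t'-1$ steps, with $v$ satisfying (14) at $s=t'$. Then $v=\tau-O(t^{-1/6})$. At $v=\tau$ the summand of $\beta^\circ$ has variance $W$, so $\operatorname{Var}\beta^\circ=(W+o(1))/t$.

By (13), $u^\circ=\tau+O(w_t)$ on $\mathcal B$. Hence $\mathbb EX(u^\circ)^2=O(t^{-1/6}/m)=o(1/t)$. Taking the positive part can only move $\beta^\circ$ toward its positive mean, the rounding is unbiased, and $\mathbb E[X(u^\circ)\mid k^\circ]=0$. Therefore
$$
\mathbb E\,\Xi^2\le\operatorname{Var}\beta^\circ+m^{-2}+\mathbb EX(u^\circ)^2=(W+o(1))/t .
$$
On $\mathcal B$, Taylor's formula and (13) give
$$
u^\circ=\rho\Big(\zeta+\frac\Xi{1-\theta}\Big)\ge\tau+\frac{\lambda\,\Xi}{1-\theta}-\Big(\frac\kappa2+o(1)\Big)\frac{\Xi^2}{(1-\theta)^2}.
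$$
By (12), $\mathbb E\,\Xi\ge0$. By the Cauchy–Schwarz inequality, $\mathbb E[|\Xi|\mathbf 1_{\mathcal B^c}]=o(1/t)$. All these estimates are uniform over the permitted values of $v$. The excluded events and the silencing of step $t$ together have probability $O(t^{-2})$. The expected loss at step $t$ is thus at most
$$
\frac{\theta\kappa W+o(1)}{2(1-\theta)^2\,t}=\frac{c+o(1)}t.\qquad∎
$$
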